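# BaryES: Comparison-Based Convex Optimization on Hadamard Manifolds with Metric Entropy Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluation bounds for random search on a manifold usually multiply the tangent dimension $d$ by a worst-case smoothness or curvature factor. We ask which geometric quantity actually determines the cost. We consider $1$-Lipschitz, possibly nonsmooth, geodesically convex objectives on Hadamard manifolds. The goal is to come within $\varepsilon r$ of the minimum over a known compact set contained in a ball of radius $r$. We introduce **BaryES**, which makes $(1+1)$ trials near the barycenter of a weighted cover of this set. If $H(t)$ is the metric entropy of the set at scale $t$, BaryES needs $\mathcal O(\varepsilon^{-2}H(\varepsilon r/2))$ exact comparisons, with no other dependence on dimension or curvature. Every algorithm needs $\Omega(H(2\varepsilon r))$.

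For a ball in a symmetric Hadamard manifold with volume entropy $h$, a variant without a cover needs $\mathcal O((d+hr)\varepsilon^{-2})$ comparisons. This order is optimal at each sufficiently small fixed $\varepsilon$. On $N\times N$ positive definite matrices, it replaces $N^2(1+r)$ by $N^2+N^{3/2}r$. With curvature at least $-1$ and $r\ge1$, exact function values improve this order by at most a logarithmic factor, even for randomized algorithms. For stochastic two-point feedback on sufficiently large balls in powers of a hyperbolic space of dimension at least four, the minimax complexity is $\Theta(hr\varepsilon^{-2})$.

## 1 Introduction

A $(1+1)$ trial draws a random direction, takes a step, and asks whether the objective has improved. Z. Wu et al. [2026] carry this rule to compact manifolds. Their method, GeoES, reaches an expected gradient norm $\varepsilon$ after $\mathcal O(d\varepsilon^{-2})$ evaluations, with smoothness and truncation constants held fixed. Their motivating question is how geometry affects black-box search. The tangent dimension gives a local answer, and the remaining geometry is absorbed into the constants.

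We study this question for geodesically convex objectives, where global optimization is possible and minimax bounds can be sought. The standard setting is a Hadamard manifold, such as hyperbolic space or the positive definite matrices with the affine-invariant metric. If the sectional curvature is at least $-\kappa$, the usual analysis on a ball of radius $r$ charges every step a factor $\zeta\asymp1+r\sqrt\kappa$ [Zhang and Sra, 2016]. An isotropic trial adds a factor $d$. The product $d\zeta$ appears in current guarantees for Riemannian optimization from comparisons [Ren et al., 2026].

This product can overstate the cost by a polynomial factor in the dimension. A comparison supplies one bit, so the logarithm of the number of distinguishable minimizers is a lower bound. We show that this count is also sufficient at fixed relative accuracy, up to a constant change in the resolution at which minimizers are distinguished.

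To see why, give each candidate minimizer a weight and make a trial at their barycenter. Increase the weights of candidates that lie in the direction of a successful trial. The barycenter equation cancels the first-order change in total weight, while convexity makes a good candidate gain weight. The noise for each candidate is a single Gaussian projection, whose variance does not grow with dimension.

Our contributions concern Lipschitz geodesically convex objectives on Hadamard manifolds:

- We bound the comparison complexity above and below by metric entropy, on every Hadamard manifold and for every compact candidate set. The bounds differ by a factor $\mathcal O(\varepsilon^{-2})$ and a factor four in the covering scale.
- For balls in symmetric spaces, we obtain the order $\Theta(d+hr)$ at each fixed $\varepsilon\le1/64$, using a method that stores a constant number of points. GeoES itself attains this order for Karcher means.
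- We prove a lower bound for randomized algorithms with exact real function values. On symmetric spaces with curvature at least $-1$ and $r\ge1$, it matches $d+hr$ up to a factor $\mathcal O(\log(2dr))$ at each fixed $\varepsilon\le1/500$.
- For stochastic two-point feedback on sufficiently large balls in $(\mathbb H^{n+1})^m$, with $n\ge3$ and $\varepsilon\le1/4$, we prove the joint rate $\Theta(hr\varepsilon^{-2})$.

## 2 Related Work

**Zeroth-order optimization and comparisons.** In Euclidean convex optimization, stochastic two-point feedback has minimax complexity $\Theta(d\varepsilon^{-2})$ [Duchi et al., 2015, Shamir, 2017]. The sign of a random projection estimates a normalized direction. This fact underlies one-bit compressed sensing [Plan and Vershynin, 2013] and dueling convex optimization [Saha et al., 2021]. Riemannian methods based on function values or comparisons have bounds in the tangent dimension [Li et al., 2023, Ren et al., 2026]. Our variant without a cover is a sign method of this kind. Its improved bound comes from averaging curvature over the trial direction.

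**Geodesically convex optimization.** The subgradient method needs $\mathcal O(\zeta\varepsilon^{-2})$ queries [Zhang and Sra, 2016]. Matching first-order lower bounds on hyperbolic space are given by Criscitiello [2026] and W. Wu et al. [2026]. Cutting-plane methods address high accuracy [Rusciano, 2018, Hu and Simchi-Levi, 2026]. Hamilton and Moitra [2021] derived lower bounds from volume growth for noisy oracles. Criscitiello and Boumal [2022] treated exact oracles and deterministic algorithms by perturbing squared distances. Our exact-value lower bound builds on both ideas. It uses a convolution construction to limit each value to logarithmically many bits, including in high dimension.

**Evolution strategies.** Z. Wu et al. [2026] and He [2026] give stationarity bounds for the $(1+1)$-ES with prescribed and success-based step sizes, respectively. Lower bounds that count comparison outcomes against packing numbers are classical [Teytaud and Gelly, 2006]. The lower half of Theorem 1 is this argument.

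**Weights and information.** Multiplicative weights have been combined with medians for search in graphs [Emamjomeh-Zadeh et al., 2016] and with barycenters for full-information learning in metric spaces [Paris, 2021]. BaryES drives such weights with single comparisons. Its quadratic weight factor is the one used by Catoni [2012]. Our stochastic lower bound combines Hardy's inequality with the additivity of Fisher information familiar from the van Trees inequality [Gill and Levit, 1995].

## 3 Preliminaries

Let $\mathcal M$ be a Hadamard manifold of dimension $d\ge1$. It is complete and simply connected, with nonpositive sectional curvature. We write $B(o,r)$ for a closed ball and use $c,C>0$ for universal constants whose values may change.

We use the following standard facts [Bridson and Haefliger, 1999]. The exponential map $\mathrm{Exp}_x$ is a diffeomorphism, and its inverse $\mathrm{Log}_x$ is $1$-Lipschitz. The function
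$$\varphi_z(x)=\tfrac12\operatorname{dist}(x,z)^2$$
is smooth and $1$-strongly geodesically convex, with gradient $-\mathrm{Log}_xz$. Nearest-point projection onto a ball is $1$-Lipschitz. A probability vector $w$ on finitely many points of $B(o,r)$ has a unique barycenter $x=\arg\min\sum_yw(y)\varphi_y$. It lies in $B(o,r)$ and satisfies
$$\sum_yw(y)\,\mathrm{Log}_xy=0.\tag{1}$$

**Assumption 1 (Objective).** *The function $f:\mathcal M\to\mathbb R$ is $1$-Lipschitz and convex along geodesics.*

**Definition 1 (Complexity and metric entropy).** *Let $S\subset B(o,r)$ be nonempty and compact, and let $0<\varepsilon\le1$. A point $x\in\mathcal M$ is an $\varepsilon$-solution if*
$$f(x)\le\min_Sf+\varepsilon r.$$
*Let $Q_{\rm cmp}(S,\varepsilon)$ be the smallest budget of exact comparisons $\mathbf 1\{f(y)\le f(x)\}$ with which a randomized algorithm finds an $\varepsilon$-solution with probability at least $3/4$, for every $f$ satisfying Assumption 1. Define $Q_{\rm val}(S,\varepsilon)$ in the same way for exact function values. The metric entropy $H(S,t)$ is the natural logarithm of the smallest number of radius-$t$ balls, centered in $S$, that cover $S$.*

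Algorithms know $\mathcal M,S,o,r,\varepsilon$ and may query anywhere in $\mathcal M$. Since two values determine a comparison, $Q_{\rm val}\le2Q_{\rm cmp}$.

The manifold is *symmetric* if geodesic reflection about each point is an isometry. In that case, let $R_v=-R(\cdot,v)v\succeq0$ be the Jacobi operator and set
$$h=\max_{\|v\|=1}\operatorname{tr}\sqrt{R_v},\qquad D=d+hr.\tag{2}$$
The number $h$ is the volume entropy $\lim_{t\to\infty}t^{-1}\log\operatorname{vol}B(o,t)$. Appendix A.2 shows that, for $0<t\le r$,
$$H(B(o,r),r/32)\ge D/3,\qquad H(B(o,r),t)\le d\log(4r/t)+2hr.\tag{3}$$

## 4 BaryES: Barycentric $(1+1)$ Search

A convex objective may have a kink at the current point. We therefore move the parent slightly at random before making a trial. The procedure $\mathrm{Trial}(x,\delta)$ draws $p$ uniformly from $B(x,\delta)$, draws a standard Gaussian $u\in T_p\mathcal M$, and returns
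$$(p,v),\qquad v=u\,\mathbf 1\{f(\mathrm{Exp}_p(\nu u))\le f(p)\}.\tag{4}$$
If $\rho$ is the density of $p$, we choose $\nu>0$ so that
$$\int_{\mathcal M}\mathbb E_u\big[\|u\|\,|\rho(\mathrm{Exp}_p(\nu u))-\rho(p)|\big]\,dp\le10^{-10}\varepsilon^5.\tag{5}$$
This condition does not involve $f$. Every sufficiently small $\nu$ satisfies it (Appendix B.1).

**Algorithm 1** BaryES

> **Input:** a smallest $(\varepsilon r/2)$-cover $Y\subset S$ and a budget $K$
> Set $w_0(y)=1/|Y|$ and $\eta=\varepsilon/(1280r)$
> **for** $k=0,\dots,K-1$ **do**
> 1. Let $x_k$ be the barycenter of $w_k$, and compare it with the best earlier barycenter
> 2. Choose $0<\delta_k\le\varepsilon r/4$ with $\|\sum_yw_k(y)\mathrm{Log}_py\|\le\eta r^2$ for all $p\in B(x_k,\delta_k)$
> 3. Set $(p_k,v_k)=\mathrm{Trial}(x_k,\delta_k)$ and $\ell_k(y)=\eta\langle v_k,\mathrm{Log}_{p_k}y\rangle$
> 4. Set $w_{k+1}(y)\propto w_k(y)\big(1+\ell_k(y)+\ell_k(y)^2/2\big)$
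>
> **Output:** the best barycenter

The radius $\delta_k$ exists by Eq. (1) and continuity. Each iteration uses at most two comparisons.

When $S=B(o,r)$ and $\mathcal M$ is symmetric, the weights can be dropped. The *single-point variant* starts at $x_0=o$ and iterates
$$(p_k,v_k)=\mathrm{Trial}(x_k,\delta),\qquad x_{k+1}=\Pi\big(\mathrm{Exp}_{p_k}(\sigma v_k)\big),\tag{6}$$
where $\Pi$ projects onto $B(o,r)$, $\sigma=\varepsilon r/(160D)$, and $\delta=\sigma^2D/(3r)$. It also returns the best iterate.

## 5 Theoretical Analysis

We first measure what one trial reveals about a better point. We then accumulate this information and prove lower bounds. Write $\mathbb E_k$ for expectation given the history before trial $k$.

### 5.1 Information from one comparison

**Lemma 1 (Directional information).** *Under Assumption 1, let $(p,v)=\mathrm{Trial}(x,\delta)$ with $\delta\le\varepsilon r/4$. Then $\mathbb E[\langle v,\xi\rangle^2\mid p]\le\|\xi\|^2$ for every $\xi\in T_p\mathcal M$. If $\operatorname{dist}(x,z)\le2r$ and $f(x)-f(z)\ge\varepsilon r/2$, then*
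$$\mathbb E\langle v,\mathrm{Log}_pz\rangle\ge\varepsilon r/16.\tag{7}$$

*Proof idea.* Invariance of the Liouville measure shows that a convex function is almost linear over a short trial from a random parent. The comparison then almost always reports the sign of the directional derivative. Convexity turns the resulting mean direction into progress toward $z$. Appendix B.1 contains the proof. □

### 5.2 Metric entropy and comparison complexity

**Theorem 1 (Every Hadamard manifold).** *For every Hadamard manifold, every nonempty compact $S\subset B(o,r)$, and every $0<\varepsilon\le1$,*
$$\tfrac12H(S,2\varepsilon r)\le Q_{\rm cmp}(S,\varepsilon)\le C\varepsilon^{-2}H(S,\varepsilon r/2).\tag{8}$$
*BaryES attains the upper bound.*

The proof follows the logarithmic weight of a nearly optimal cover point. This weight gains $c\varepsilon^2$ per iteration in expectation until a solution appears. No lower curvature bound is needed. Geometry enters only through the size of the cover.

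### 5.3 Volume entropy on symmetric spaces

The next estimate replaces $d\zeta$ in the analysis of a Gaussian step. It holds for every step size.

**Lemma 2 (Averaged curvature).** *Let $\mathcal M$ be a symmetric Hadamard manifold. For $x,z\in\mathcal M$, $\sigma>0$, and a standard Gaussian $u\in T_x\mathcal M$,*
$$\mathbb E\,\varphi_z(\mathrm{Exp}_x(\sigma u))-\varphi_z(x)\le\frac{\sigma^2}{2}\Big(d+2h\big(\operatorname{dist}(x,z)+\sigma\sqrt d\big)\Big).\tag{9}$$

**Theorem 2 (Symmetric spaces).** *On a symmetric Hadamard manifold with $S=B(o,r)$, under Assumption 1, the single-point variant finds an $\varepsilon$-solution with probability at least $3/4$ using $C(d+hr)\varepsilon^{-2}$ comparisons. For $\varepsilon\le1/64$,*
$$Q_{\rm cmp}(B(o,r),\varepsilon)\ge(d+hr)/6.$$

Lemma 2 also applies to elitist selection. With the exponential retraction and no truncation, GeoES replaces $x_k$ by $\mathrm{Exp}_{x_k}(\sigma_ku_k)$ whenever this trial is no worse.

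**Corollary 1 (GeoES for Karcher means).** *On a symmetric Hadamard manifold, let $f=\int\varphi_z\,d\mu(z)$ for a probability measure $\mu$ on $B(o,r)$. Let $\varepsilon\le1/2$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. Started at $o$ with a deterministic schedule independent of $\mu$, this form of GeoES comes within distance $\varepsilon r$ of the minimizer with probability at least $3/4$ after*
$$CJ\big(d+hr+\log(2J)\big)$$
*comparisons. For $\varepsilon\le1/64$, every comparison algorithm needs at least $(d+hr)/6$ comparisons on this class.*

### 5.4 Exact function values

Counting outcomes says nothing about exact values, since one real number can identify the minimizer. We construct objectives for which this cannot happen.

**Theorem 3 (Randomized exact-value lower bound).** *Let $\mathcal M$ be a symmetric Hadamard manifold with sectional curvature in $[-1,0]$. For $r\ge1$, nonempty compact $S\subset B(o,r)$, and $0<\varepsilon\le1$,*
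$$Q_{\rm val}(S,\varepsilon)\ge c\,\frac{H(S,14\varepsilon r)-2}{\log(2dr/\varepsilon)}.\tag{10}$$

*Proof idea.* Add white noise to a radial convex function centered at a hidden point, and average the result over small balls. Symmetry shows that averaging preserves convexity of the radial part. The averaged noise is smooth and can be made too small to destroy convexity. An exact value is then one use of a Gaussian channel. A nearly flat averaging kernel keeps its signal-to-noise ratio polynomial in $d$, $r$, and $1/\varepsilon$. Appendix C contains the proof. □

Combining Theorems 2 and 3 with Eq. (3) gives the following bound.

**Corollary 2 (Values and comparisons).** *Under the assumptions of Theorem 3, for $\varepsilon\le1/500$,*
$$\frac{c\,(d+hr)}{\log(2dr)}\le Q_{\rm val}(B(o,r),\varepsilon)\le2Q_{\rm cmp}(B(o,r),\varepsilon)\le\frac{C(d+hr)}{\varepsilon^2}.$$

For the first inequality, apply Theorem 3 at accuracy $1/500$ when $D\ge12$. When $D<12$, it suffices that one query is necessary.

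### 5.5 Dependence on the accuracy

For stochastic objectives we can also match the factor $\varepsilon^{-2}$. An instance is a random $C^2$ function $F$ whose mean $f$ is geodesically convex and which satisfies
$$\mathbb E\|\operatorname{grad}F(x)\|^2\le1,\qquad\mathbb E\big(\operatorname{Hess}F(x)[\xi,\xi]\big)^2\le1\quad(x\in\mathcal M,\ \|\xi\|=1).\tag{11}$$
Individual samples need not be convex. A query specifies two points and receives their values under a fresh copy of $F$. Let $Q_{\rm sto}$ be the corresponding complexity.

**Theorem 4 (Joint minimax rate).** *Let $\mathcal M=(\mathbb H^{n+1})^m$, where $n\ge3$, $m\ge1$, and each factor has curvature $-1$. Here $d=(n+1)m$ and $h=n\sqrt m$. If $\varepsilon\le1/4$ and $r\ge8\sqrt m\log(1/\varepsilon)$, then*
$$c\,\frac{hr}{\varepsilon^2}\le Q_{\rm sto}(B(o,r),\varepsilon)\le C\,\frac{hr}{\varepsilon^2}.$$

Within this family, $h$ ranges from order $\sqrt d$ to order $d$, while the smallest sectional curvature stays equal to $-1$. Dimension and that curvature bound therefore do not determine the minimax rate.

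## 6 Examples

Table 1 compares the usual factor $d\zeta$ with the order in Theorem 2.

**Table 1:** Geometry factors for a ball of radius $r$. The last column is the comparison complexity at fixed $\varepsilon\le1/64$, up to constants.

| Manifold | $d$ | $h$ | Order of $d\zeta$ | Order of $d+hr$ |
|---|---|---|---|---|
| $\mathbb R^d$ | $d$ | $0$ | $d$ | $d$ |
| $\mathbb H^d$, $d\ge2$ | $d$ | $d-1$ | $d(1+r)$ | $d(1+r)$ |
| $(\mathbb H^2)^m$ | $2m$ | $\sqrt m$ | $m(1+r)$ | $m+\sqrt m\,r$ |
| Positive definite $N\times N$, $N\ge2$ | $N(N+1)/2$ | $\sqrt{N(N^2-1)/12}$ | $N^2(1+r)$ | $N^2+N^{3/2}r$ |

**Hyperbolic products.** On $(\mathbb H^{n+1})^m$, we have $\operatorname{tr}\sqrt{R_v}=n\sum_i\|v_i\|$. Maximizing over unit vectors gives $h=n\sqrt m$.

**Positive definite matrices.** Use the metric $\operatorname{tr}(X^{-1}UX^{-1}V)$. At the identity, a tangent matrix with eigenvalues $v_1\ge\dots\ge v_N$ satisfies
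$$\operatorname{tr}\sqrt{R_v}=\tfrac12\sum_{i<j}(v_i-v_j)=\tfrac12\sum_i(N+1-2i)v_i.$$
Cauchy–Schwarz gives the value of $h$ in the table. Matrices with spectrum in $[e^{-a},e^a]$ lie in the ball of radius $a\sqrt N$ about the identity. For $a\ge1$, the factor on this ball falls from $N^{5/2}a$ to $N^2a$.

## 7 Conclusion and Limitations

At fixed relative accuracy, metric entropy controls the comparison complexity of Lipschitz convex optimization on Hadamard manifolds. On balls in symmetric spaces it has order $d+hr$, the sum of a local dimension and a volume growth term. Gaussian $(1+1)$ trials attain this order, and exact values save at most a logarithmic factor.

**Limitations.** The results require convexity and do not address non-convex stationarity on compact manifolds. BaryES stores a cover that can be exponentially large, and our variant without a cover requires symmetry. Both use exact comparisons at small trial radii. The factor $\varepsilon^{-2}$ is proved necessary only in the stochastic setting of Theorem 4. We do not determine the joint dependence on geometry and accuracy for deterministic objectives, or whether the logarithm in Theorem 3 can be removed.

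## A Geometric Facts

### A.1 Curvature and the exponential map

Throughout this appendix, $\mathcal M$ is symmetric. It is homogeneous, and its curvature tensor is parallel. Moreover, $R_v=A_v^*A_v$ for a map $A_v$ that depends linearly on $v$. In a Cartan decomposition, $A_v$ is $\operatorname{ad}v:\mathfrak p\to\mathfrak k$, and Euclidean factors contribute zero [Helgason, 1978]. The Jacobi equation has constant coefficients in a parallel frame. Solving it gives
$$\operatorname{Hess}\varphi_z(x)=\sqrt{R_v}\coth\sqrt{R_v}\quad(v=\mathrm{Log}_xz),\qquad\mathcal J(v)=\det\frac{\sinh\sqrt{R_v}}{\sqrt{R_v}},\tag{12}$$
where $\mathcal J$ is the volume Jacobian of $\mathrm{Exp}_x$.

The quantity $\operatorname{tr}\sqrt{R_v}$ is the nuclear norm $\|A_v\|_*$. It is therefore a seminorm bounded by $h\|v\|$. Since $t\coth t\le1+t$, the Laplacian satisfies
$$\Delta\varphi_z(x)\le d+h\operatorname{dist}(x,z).\tag{13}$$

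The function $t\mapsto\log(\sinh t/t)$ is $1$-Lipschitz. Mirsky's inequality for singular values states that $\sum_i|s_i(A)-s_i(A')|\le\|A-A'\|_*$ [Bhatia, 1997]. Hence
$$|\log\mathcal J(v)-\log\mathcal J(v')|\le\|A_{v-v'}\|_*\le h\|v-v'\|.\tag{14}$$

### A.2 Metric entropy of balls

*Proof of Eq.* (3). Let $V(t)$ and $V_0(t)$ be the volumes of radius-$t$ balls in $\mathcal M$ and $\mathbb R^d$. Equations (12) and (14) give
$$V_0(t)\le V(t)\le V_0(t)e^{ht}.$$
A maximal $t$-separated subset of $B(o,r)$ is a cover. Its size is at most $V(2r)/V(t/2)\le(4r/t)^de^{2hr}$. This proves the upper bound.

For the lower bound, let the unit vector $v_0$ attain the maximum in Eq. (2). On the tangent ball with center $7rv_0/8$ and radius $r/8$, the triangle inequality gives $\operatorname{tr}\sqrt{R_v}\ge3hr/4$. Also,
$$\sinh t/t\ge\cosh(t/2)\ge e^{t/2}/2.$$
Thus $V(r)\ge V_0(r/8)\,2^{-d}e^{3hr/8}$. A cover at scale $r/32$ has at least
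$$V(r)/V(r/32)\ge2^de^{11hr/32}\ge e^{D/3}$$
members. □

### A.3 Proof of Lemma 2

*Proof.* Put $y_t=\mathrm{Exp}_x(\sqrt{2t}\,u)$ and $L=\log\mathcal J\circ\mathrm{Log}_x$. By Eq. (14) and the Lipschitz property of $\mathrm{Log}_x$, we have $\|\operatorname{grad}L\|\le h$. The velocity of $y_t$ is $\operatorname{grad}\varphi_x(y_t)/(2t)$, and its density is
$$q_t=(4\pi t)^{-d/2}\exp\big(-\varphi_x/(2t)-L\big).$$
Consequently, $q_t\operatorname{grad}\varphi_x/(2t)=-\operatorname{grad}q_t-q_t\operatorname{grad}L$. Integration by parts gives
$$\frac{d}{dt}\mathbb E\varphi_z(y_t)=\mathbb E\big[\Delta\varphi_z-\langle\operatorname{grad}L,\operatorname{grad}\varphi_z\rangle\big](y_t).$$
There is no boundary term, because in normal coordinates every integrand is bounded by a polynomial times a Gaussian density.

By Eq. (13), the right side is at most $d+2h\,\mathbb E\operatorname{dist}(y_t,z)$. For $t\le\sigma^2/2$, the expected distance is at most $\operatorname{dist}(x,z)+\sigma\sqrt d$. Integrating over this interval proves Eq. (9). □

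## B Proofs of the Comparison Bounds

### B.1 Proof of Lemma 1

*Proof.* Let $\lambda$ be the measure on $T\mathcal M$ formed from volume and the standard Gaussian in each fiber. The geodesic flow preserves $\lambda$, by Liouville's theorem and conservation of speed.

The left side of Eq. (5) is the $L^1(\lambda)$ distance between $\|u\|\rho(p)$ and its translate by time $\nu$ along this flow. Approximation by continuous compactly supported functions shows that it tends to zero with $\nu$. Hence the trial is well defined.

The second moment bound follows from $|\langle v,\xi\rangle|\le|\langle u,\xi\rangle|$.

By Rademacher's theorem, $g=\operatorname{grad}f(p)$ exists almost surely. Define
$$q(p,u)=\frac{f(\mathrm{Exp}_p(\nu u))-f(p)}{\nu},\qquad E=q(p,u)-\langle g,u\rangle.$$
Convexity gives $E\ge0$, and Lipschitz continuity gives $|q|\le\|u\|$. Reversing the trial geodesic preserves $\lambda$, exchanges its endpoints, and changes the sign of $q$. Therefore
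$$\mathbb EE=\int q\,\rho(p)\,d\lambda=\frac12\int q\,\big(\rho(p)-\rho(\mathrm{Exp}_p(\nu u))\big)\,d\lambda\le10^{-10}\varepsilon^5.$$

Now assume the conditions on $z$. Then $f(p)-f(z)\ge\varepsilon r/4$ and $\operatorname{dist}(p,z)\le3r$. Convexity yields
$$\langle-g,\mathrm{Log}_pz\rangle\ge\varepsilon r/4,\qquad\varepsilon/12\le\|g\|\le1.$$
The ideal vector $v^0=u\mathbf 1\{\langle g,u\rangle\le0\}$ has conditional mean $-g/(\sqrt{2\pi}\|g\|)$. It differs from $v$ only if $-E<\langle g,u\rangle\le0$. With $t=3\cdot10^{-6}\varepsilon^3$, the Gaussian density bound and Markov's inequality give
$$\mathbb P(v\ne v^0)\le\frac{12t}{\varepsilon}+\frac{\mathbb EE}{t}\le10^{-4}\varepsilon^2.$$
Cauchy–Schwarz now gives
$$\mathbb E\langle v,\mathrm{Log}_pz\rangle\ge\frac{\varepsilon r}{4\sqrt{2\pi}}-\frac{3\varepsilon r}{100}\ge\frac{\varepsilon r}{16}.\qquad\square$$

### B.2 Proof of Theorem 1

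*Upper bound.* We use only the weaker moment bound $\mathbb E_k[\langle v_k,\xi\rangle^2\mid p_k]\le4\|\xi\|^2$, so that the calculation also applies in Appendix D. Since $\operatorname{dist}(p_k,y)\le3r$, it gives $\mathbb E_k\ell_k(y)^2\le36\eta^2r^2$.

Let $Z_k$ be the normalizer in the weight update. By the choice of $\delta_k$,
$$\mathbb E_k\log Z_k\le\mathbb E_k[Z_k-1]\le2\eta^2r^2+18\eta^2r^2.$$
For every real $\ell$, we have $(1+\ell+\ell^2/2)(1-\ell+\ell^2/2)\ge1$. Hence $\log(1+\ell+\ell^2/2)\ge\ell-\ell^2/2$. For each $z\in Y$, it follows that
$$\mathbb E_k\log\frac{w_{k+1}(z)}{w_k(z)}\ge\eta\,\mathbb E_k\langle v_k,\mathrm{Log}_{p_k}z\rangle-38\eta^2r^2.\tag{15}$$

Choose $z\in Y$ with $f(z)\le\min_Sf+\varepsilon r/2$. Let $T$ be the first index for which $x_T$ is an $\varepsilon$-solution. For $k<T$, Lemma 1 applies, and the right side of Eq. (15) is at least $\varepsilon^2/40000$.

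The nonnegative quantity $-\log w_k(z)$ starts at $\log|Y|$. Summing its expected decrements gives
$$\mathbb E\min\{T,K\}\le40000\,\varepsilon^{-2}\log|Y|.$$
For $|Y|\ge2$, taking $K=\lceil160000\,\varepsilon^{-2}\log|Y|\rceil$ gives $\mathbb P(T\ge K)\le1/4$. If $|Y|=1$, its only point is a solution and no query is needed.

*Lower bound.* Let $P\subset S$ be maximal with pairwise distances greater than $2\varepsilon r$. Then $\log|P|\ge H(S,2\varepsilon r)$. Draw $z$ uniformly from $P$ and take $f=\operatorname{dist}(\cdot,z)$. A given output is an $\varepsilon$-solution for at most one $z$.

For fixed internal randomness, $K$ comparisons allow at most $2^K$ outputs. Thus $2^K\ge3|P|/4$. If $|P|\ge2$, this implies $K\ge\frac12\log|P|$. The case $|P|=1$ is immediate. □

### B.3 Proof of Theorem 2

*Proof.* Let $z$ minimize $f$ on the ball. For a tangent vector $u$ at $p_k$, set
$$E(u)=\varphi_z(\mathrm{Exp}_{p_k}(\sigma u))-\varphi_z(p_k)+\sigma\langle u,\mathrm{Log}_{p_k}z\rangle.$$
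Convexity gives $E\ge0$. Since $v_k$ is either zero or the Gaussian trial $u_k$, we have $E(v_k)\le E(u_k)$. Lemma 2, together with $\operatorname{dist}(p_k,z)\le3r$ and $\sigma\sqrt d\le r$, gives $\mathbb E_kE(u_k)\le4\sigma^2D$.

Moving from $x_k$ to $p_k$ increases $\varphi_z$ by at most $3r\delta=\sigma^2D$. Projection cannot increase it. Until a solution appears, Lemma 1 therefore gives
$$\mathbb E_k\varphi_z(x_{k+1})-\varphi_z(x_k)\le-\frac{\sigma\varepsilon r}{16}+5\sigma^2D=-\frac{\varepsilon^2r^2}{5120D}.$$
Since $\varphi_z(o)\le r^2/2$, the expected hitting time is at most $2560D\varepsilon^{-2}$. Markov's inequality proves the upper bound. The lower bound follows from Theorem 1 and Eq. (3). □

### B.4 Proof of Corollary 1

*Proof.* Let $x^\star$ be the minimizer, $e_k=f(x_k)-f(x^\star)$, and $g_k=\operatorname{grad}f(x_k)$. Strong convexity gives
$$\operatorname{dist}(x_k,x^\star)^2\le2e_k\le\|g_k\|^2.$$
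Elitist selection ensures $f(x_k)\le f(o)\le r^2/2$. Hence $\int\operatorname{dist}(x_k,z)\,d\mu(z)\le r$. If $\sigma\sqrt d\le r$, Lemma 2 bounds the mean of the nonnegative remainder
$$f(\mathrm{Exp}_{x_k}(\sigma u))-f(x_k)-\sigma\langle g_k,u\rangle$$
by $2\sigma^2D$.

In phase $j=0,\dots,J-1$, set $r_j=2^{-j}r$ and $\sigma=r_j/(128D)$. Suppose the phase starts with $e_k\le r_j^2/2$. While $e_k>r_{j+1}^2/2$, we have $\|g_k\|>r_j/2$.

The event $\langle g_k,u\rangle\le-\|g_k\|$ has probability greater than $0.158$. The remainder exceeds $\sigma r_j/4$ with probability at most $1/16$. Thus each trial lowers $f$ by at least $r_j^2/(512D)$ with conditional probability at least $1/11$.

At most $\lceil256D\rceil$ such decreases complete the phase. By a Chernoff bound, $C(D+\log(2J))$ trials suffice except with probability $1/(4J)$. A union bound gives $\operatorname{dist}(x,x^\star)\le r_J\le\varepsilon r$ at the end.

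For the lower bound, take $\mu$ to be a point mass and apply the counting argument of Appendix B.2 with Eq. (3). □

## C Proof of the Exact-Value Lower Bound

Throughout this appendix, the assumptions of Theorem 3 hold. In particular, $h\le d$.

### C.1 A nearly flat kernel

Write $V=\operatorname{vol}B(o,\varepsilon)$ and $\alpha=1-1/(2d)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one below $\alpha^2\varepsilon^2/2$ and zero above $\varepsilon^2/2$. It can be chosen with $|\chi^{(j)}|\le(Cd/\varepsilon^2)^j$ for $j\le3$. Define
$$\chi_x(p)=\chi(\varphi_p(x))/Z,\qquad Z=\int\chi(\varphi_p(x))\,dp.$$
Homogeneity makes $Z$ independent of $x$. Scaling in normal coordinates and using Eq. (14) gives
$$Z\ge\operatorname{vol}B(o,\alpha\varepsilon)\ge\alpha^de^{-h\varepsilon/(2d)}V\ge V/4.$$

For $\operatorname{dist}(x,p)\le1$, the first three covariant derivatives of $\varphi_p$ have norms at most $1$, $2$, and $C\sqrt d$. The first two bounds follow from the gradient formula and Eq. (12). For the third, the function $t\mapsto\sqrt t\coth\sqrt t$ is $1$-Lipschitz on $[0,\infty)$. The associated matrix function is therefore $1$-Lipschitz in Frobenius norm [Bhatia, 1997]. The curvature tensor is parallel with bounded norm, and $v=\mathrm{Log}_xp$ satisfies $\|v\|\le1$ and $\|\nabla v\|\le2$. Thus each unit directional derivative of $R_v$ has Frobenius norm at most $C\sqrt d$.

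The chain rule now gives
$$\|\nabla_x^j\chi_x(p)\|\le\frac AV\,\mathbf 1\{\operatorname{dist}(x,p)\le\varepsilon\}\quad(0\le j\le3),\qquad A=Cd^3\varepsilon^{-6}.\tag{16}$$

### C.2 A small smooth Gaussian field

Let $W$ be Gaussian white noise on $L^2(\mathcal M)$ and set
$$G(x)=s\sqrt V\,W(\chi_x).$$
The map $x\mapsto\chi_x$ is smooth into $L^2$, so $G$ has a smooth version.

For $j\le2$, consider the Gaussian process $s^{-1}\nabla^jG(x)[\xi,\dots,\xi]$, indexed by $x\in B(o,4r)$ and unit $\xi\in T_x\mathcal M$. By Eq. (16), its standard deviation is at most $A$. Moving $x$ by distance $t$ with parallel transport, or moving $\xi$ by $t$, changes it by at most $CAt$ in $L^2$.

For $t\le1$, take a $t$-cover of the ball and a $t$-cover of the unit sphere at each center. By Eq. (3), this gives a cover at scale $CAt$ in the canonical metric with at most
$$(16r/t)^de^{8dr}(3/t)^d$$
members. Dudley's inequality bounds the expected absolute supremum by $C(A+\int_0^{2A}\sqrt{\log\mathcal N(t)}\,dt)$, where $\mathcal N$ is the canonical covering number [Vershynin, 2018]. This is at most $CA\sqrt{dr}$.

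Take $s=c\,\varepsilon^7d^{-7/2}r^{-3/2}$. Markov's inequality shows that, with probability at least $3/4$,
$$\max\{|G|,\|\operatorname{grad}G\|,\|\operatorname{Hess}G\|\}\le\frac{\varepsilon}{24r}\quad\text{on }B(o,4r).\tag{17}$$

### C.3 The hard objectives

Let $\psi(t)=t/4+t^2/(48r)$. For $z\in S$, define
$$a_z(p)=\psi(\operatorname{dist}(p,z)),\qquad F_z(x)=\int\chi_x(p)a_z(p)\,dp.$$
The function $(x,z)\mapsto F_z(x)$, defined by the same formula for all $z\in\mathcal M$, is invariant under isometries. Reflection about the midpoint exchanges $x$ and $z$. Hence
$$F_z(x)=\int\chi_z(p)\,\psi(\operatorname{dist}(x,p))\,dp.\tag{18}$$
This is an average of $1/(24r)$-strongly convex functions. On $B(o,4r)$, the distances in the integral are at most $6r$. There $F_z$ is $1/2$-Lipschitz and at most $9r/4$.

Define
$$f_z(x)=\begin{cases}\max\{F_z(x)+G(x),\ \operatorname{dist}(o,x)-r\},&x\in B(o,4r),\\ \operatorname{dist}(o,x)-r,&\text{otherwise.}\end{cases}$$
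Under Eq. (17), both functions in the maximum are convex and $1$-Lipschitz on the ball. The second is strictly larger near its boundary. Thus $f_z$ is locally convex and locally $1$-Lipschitz everywhere, and it satisfies Assumption 1.

On the same event,
$$f_z(z)\le\psi(\varepsilon)+\varepsilon/(24r)\le\varepsilon r/3.$$
An $\varepsilon$-solution $\hat x$ therefore has $f_z(\hat x)\le4\varepsilon r/3$ and lies in $B(o,4r)$. Equation (18) gives $F_z(\hat x)\ge(\operatorname{dist}(\hat x,z)-\varepsilon)/4$. It follows that
$$\operatorname{dist}(\hat x,z)<7\varepsilon r.\tag{19}$$

### C.4 Information in adaptive queries

*Proof of Theorem 3.* Let $P\subset S$ be maximal with pairwise distances greater than $14\varepsilon r$. Draw $z$ uniformly from $P$, independently of $W$. Run a valid $K$-query algorithm on $f_z$, extending its behavior arbitrarily if it receives answers from an invalid objective.

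By Eqs. (17) and (19), its output identifies $z$ with probability at least $9/16$. Fano's inequality [Cover and Thomas, 2006] gives
$$I(z;\text{transcript})\ge\tfrac12H(S,14\varepsilon r)-\log2.\tag{20}$$
Here the transcript includes the algorithm's internal randomness.

Queries outside $B(o,4r)$ reveal nothing. For a query $x_j$ inside the ball, reveal the more informative value
$$F_z(x_j)+G(x_j)=\langle a_z,\chi_{x_j}\rangle+s\sqrt V\,W(\chi_{x_j}).$$
Apply Gram–Schmidt to the queried kernels, obtaining $e_1,\dots,e_K$. Set $e_j=0$ if the query is outside the ball or its kernel is linearly dependent on earlier ones. Each $e_j$ is determined by the past. The observations are equivalent to
$$Y_j=b_j+\xi_j,\qquad b_j=\frac{\langle a_z,e_j\rangle}{s\sqrt V},$$
where $\xi_j=W(e_j)$, or an independent standard Gaussian when $e_j=0$.

Given $z$ and the past, white noise on the orthogonal complement of the earlier $e_i$ is still white noise. Thus $\xi_j$ is conditionally standard Gaussian. Since a Gaussian maximizes entropy at a given second moment,
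$$I(z;Y_j\mid\text{past})\le\tfrac12\log(1+\mathbb Eb_j^2).$$

All $e_j$ are supported in a union of at most $K$ balls of volume $V$. On this union, $|a_z|\le3r$. Bessel's inequality gives, for every realized run,
$$\sum_{j=1}^Kb_j^2\le\frac{9r^2KV}{s^2V}=\frac{9r^2K}{s^2}.$$
The chain rule for information and concavity of the logarithm yield
$$I(z;\text{transcript})\le\frac K2\log\Big(1+\frac{9r^2}{s^2}\Big)\le CK\log(2dr/\varepsilon).$$
Combining this with Eq. (20) proves Eq. (10). □

## D Proof of the Stochastic Minimax Rate

### D.1 Upper bound

Run the weight update of Algorithm 1 on a smallest $(\varepsilon r/16)$-cover $Y$ of the ball. Take $p_k=x_k$ and
$$v_k=-\frac{F(\mathrm{Exp}_{x_k}(\nu u))-F(x_k)}{\nu}\,u,\qquad\nu=\frac{\varepsilon}{16(d+4)}.$$
Return a uniformly random barycenter.

By Taylor's formula and Eq. (11), the difference quotient is $\langle\operatorname{grad}F(x_k),u\rangle+e$, where $\mathbb E[e^2\mid u]\le\nu^2\|u\|^4/4$. For a tangent vector $\xi$, Gaussian moments give
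$$\mathbb E[e^2\langle u,\xi\rangle^2]\le(\varepsilon\|\xi\|/32)^2,\qquad\mathbb E[\langle\operatorname{grad}F,u\rangle^2\langle u,\xi\rangle^2]\le3\|\xi\|^2.$$
Thus $\mathbb E_k\langle v_k,\xi\rangle^2\le4\|\xi\|^2$. Convexity also gives, for $z\in Y$,
$$\mathbb E_k\langle v_k,\mathrm{Log}_{x_k}z\rangle\ge f(x_k)-f(z)-\varepsilon r/16.$$

The mean $f$ is $1$-Lipschitz, so some $z\in Y$ has gap at most $\varepsilon r/16$. Summing Eq. (15) for this $z$ yields
$$\frac1K\sum_{k<K}\mathbb E\Big[f(x_k)-\min_{B(o,r)}f\Big]\le\frac{\log|Y|}{\eta K}+38\eta r^2+\frac{\varepsilon r}{8}.$$
For $K\ge C\varepsilon^{-2}\log|Y|$, this is at most $\varepsilon r/4$. The gaps are nonnegative, so Markov's inequality gives success probability at least $3/4$. Finally, Eq. (3) and the assumption on $r$ give
$$\log|Y|\le d\log(64/\varepsilon)+2hr\le3hr.\qquad\square$$

### D.2 Hidden boundary points

Represent each factor by the upper half-space $\{(a,t):a\in\mathbb R^n,\ t>0\}$, with base point $(0,1)$. For $\theta\in\mathbb R^n$, put
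$$q_\theta(a,t)=\sqrt{t^2+\|a-\theta\|^2},\qquad b_\theta(a,t)=\log(q_\theta^2/t).$$
The Busemann function $b_\theta$ is convex, has a unit gradient, and has Hessian norm at most one. It decreases at unit speed along geodesics toward the boundary point $\theta$.

Draw $\theta_1,\dots,\theta_m$ independently from $\mathcal N(0,\mathrm I_n/n)$. With $\beta=2\varepsilon$, set
$$f_\theta(x)=\frac{\beta}{\sqrt m}\sum_{i=1}^mb_{\theta_i}(x_i).$$
Its minimum on $B(o,r)$ is $f_\theta(o)-\beta r$.

Let $F=f_\theta+\sum_iG_i(x_i)$, where the $G_i$ are independent centered Gaussian fields with covariance $\operatorname{sech}(\operatorname{dist}(x_i,y_i))/(4d)$. This kernel is positive definite, because in Klein coordinates
$$\operatorname{sech}\operatorname{dist}(x,y)=\sqrt{(1-\|x\|^2)(1-\|y\|^2)}\sum_{j\ge0}\langle x,y\rangle^j.$$
It is smooth, so the fields have smooth versions. The expansion $\operatorname{sech}t=1-t^2/2+5t^4/24+\cdots$ shows that the two expectations in Eq. (11) are at most $\beta^2+1/4$ and $\beta^2+5/(4d)$. Both are at most one.

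### D.3 Fisher information from one query

Direct differentiation gives $\|\nabla_\theta b_\theta\|\le2/q_\theta$. The derivative of $\nabla_\theta b_\theta$ with respect to the point has hyperbolic operator norm at most $2t/q_\theta^2\le2/q_\theta$. Also, $\log q_\theta$ is $1$-Lipschitz in the hyperbolic metric.

For points at distance $\ell\le1$, integrate these bounds along the geodesic. For $\ell>1$, use the triangle inequality. In both cases,
$$\|\nabla_\theta(b_\theta(x)-b_\theta(y))\|^2\le30\min\{\ell^2,1\}\big(q_\theta(x)^{-2}+q_\theta(y)^{-2}\big).\tag{21}$$

For a query $(x,y)$ in the product, write $\ell_i=\operatorname{dist}(x_i,y_i)$ and $\lambda_i=\min\{\ell_i^2,1\}$. Given $\theta$, the sum and difference of the two answers are independent Gaussians. Their variances do not depend on $\theta$ and satisfy
$$\frac1{2d}\sum_i(1+\operatorname{sech}\ell_i)\ge\frac m{2d},\qquad\frac1{2d}\sum_i(1-\operatorname{sech}\ell_i)\ge\frac1{6d}\sum_i\lambda_i.$$

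Set $\pi_i=1/m+\lambda_i/\sum_j\lambda_j$, omitting the second term if $x=y$. Then $\sum_i\pi_i\le2$. Let $s_i$ be the gradient in $\theta_i$ of the log likelihood of the answers. For a Gaussian location model, its second moment is the squared gradient of the mean divided by the variance. Equation (21) and $d/m=n+1$ therefore give
$$\mathbb E[\|s_i\|^2\mid\theta]\le C\beta^2n\,\pi_i\big(q_{\theta_i}(x_i)^{-2}+q_{\theta_i}(y_i)^{-2}\big).\tag{22}$$

### D.4 Lower bound

Let $\rho_k$ be the posterior density of $\theta$ after $k$ queries, with the algorithm's randomness included in the history. Define
$$I_{k,i}=\frac1{(n-2)^2}\int\|\nabla_{\theta_i}\log\rho_k\|^2\rho_k.$$
Initially, $I_{0,i}=n^2/(n-2)^2\le9$.

Hardy's inequality states that, for $n\ge3$, $a\in\mathbb R^n$, and $\phi\in W^{1,2}(\mathbb R^n)$,
$$\int\frac{\phi(\theta)^2}{\|\theta-a\|^2}\,d\theta\le\frac4{(n-2)^2}\int\|\nabla\phi\|^2.$$
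Apply it to $\sqrt{\rho_k}$ in the variable $\theta_i$, and integrate over the other variables. For any point $x$ determined by the history,
$$\mathbb E_k\,q_{\theta_i}(x_i)^{-2}\le I_{k,i}.\tag{23}$$

Bayes' rule gives $\nabla_{\theta_i}\log\rho_{k+1}=\nabla_{\theta_i}\log\rho_k+s_i$. Given $\theta$ and the history, $s_i$ has mean zero. The second moments therefore add. Equations (22) and (23) imply
$$\mathbb E_kI_{k+1,i}\le I_{k,i}\big(1+C\beta^2\pi_i/n\big).$$
In particular, all these quantities are finite almost surely, which justifies each use of Hardy's inequality. Conditional Jensen's inequality and $\sum_i\pi_i\le2$ give
$$\mathbb E\sum_i\log(1+I_{K,i})\le m\log10+C\beta^2K/n.\tag{24}$$

Let $\hat x$ be the output. Since $t\le q_\theta$,
$$-b_{\theta_i}(\hat x_i)\le\tfrac12\log\big(1+q_{\theta_i}(\hat x_i)^{-2}\big).$$
Moreover, $b_{\theta_i}(0,1)=\log(1+\|\theta_i\|^2)$ is nonnegative and has mean at most $\log2$. Combining these facts with Eqs. (23) and (24) yields
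$$\mathbb E\big(f_\theta(o)-f_\theta(\hat x)\big)_+\le\frac\beta{\sqrt m}\Big(2m+\frac{C\beta^2K}{n}\Big).$$

An $\varepsilon$-solution improves on $o$ by at least $\beta r/2$. Success with probability $3/4$ therefore requires
$$\tfrac38\sqrt m\,r\le2m+C\beta^2K/n.$$
Since $r\ge8\sqrt m$, we have $2m\le\sqrt m\,r/4$. Hence $K\ge c\,n\sqrt m\,r/\varepsilon^2=c\,hr/\varepsilon^2$. This completes the proof of Theorem 4. □
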